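# Query Learning and Certificates in Finite Algebras: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horn learning algorithm of Angluin, Frazier, and Pitt, in the lattice form given by Arias and Balcázar, learns sets closed under meet. We determine which idempotent operations on a finite domain $A$ can replace the meet. Closed subsets of $A^n$ are learnable with polynomially many membership and equivalence queries if $A$ is a Taylor algebra, and require $2^n$ queries otherwise. This is the boundary of the constraint satisfaction dichotomy, and here it is unconditional. The main step is a polynomial-time algorithm that learns, from examples alone, to separate any two disjoint closed sets.

## 1 Introduction

Horn formulas are one of the central classes known to be exactly learnable from membership and equivalence queries. The algorithm is due to Angluin, Frazier, and Pitt [1]. Arias and Balcázar [2] showed that it does not depend on propositional logic. In a lattice of height $h$, a meet-closed set described by $m$ implications can be learned with $O(hm^2)$ queries, and the correctness proof yields certificates in the sense of [17]. Two closure properties drive their argument: the target is closed under meet, and so is the set of points violating any one implication.

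This raises the question of which operations can replace the meet. Fix some operations on a finite set $A$, and let the target be a subset of $A^n$ closed under them. Its *cost* is the least number of closed sets whose union is its complement. For lattices, this is the cost of [2] up to a factor $h$. In general, small cost does not obviously give a short description, because there may be doubly exponentially many closed sets.

The closest earlier work studies closed sets as the solution sets of quantified formulas [10, 14]. Idziak, Marković, McKenzie, Valeriote, and Willard [20] proved learnability for algebras with *few subpowers*, that is, with only $2^{n^{O(1)}}$ closed subsets of $A^n$. Chen and Valeriote [13] proved that, under a cryptographic assumption, conjunctive queries are learnable in no other case. That classification puts the meet on the hard side, since existential quantifiers make Horn formulas much more succinct (see [12]). It therefore does not account for Horn learning.

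We prove three results for finite idempotent algebras. First, if $A$ is a Taylor algebra, then any two disjoint closed subsets of $A^n$ are separated by a circuit of size polynomial in $n$, and one can learn to separate them in polynomial time (Theorem 1 and Corollary 1). Second, closed sets of cost $m$ are then exactly learnable with $m\cdot n^{O(1)}$ queries, and there are certificates of that size. Third, all of this fails, by an exponential margin, for every other algebra (Theorem 2). By the theorem of Bulatov [9] and Zhuk [23], the Taylor condition is also what divides polynomial-time from NP-complete constraint satisfaction. We do not use their algorithms.

The exact learning result concerns the number of queries. Unlike the learner of [2], ours presents its hypotheses as circuits and is not shown to run in polynomial time. We obtain polynomial time in the PAC model when each negative example names a piece of the complement containing it.

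The algebraic tools come from absorption theory [4, 5, 6], and the case division in Section 3 is of the kind used by Zhuk [23]. The learning tools are the closure algorithm [18], the hybrid argument [16], boosting [15], and halving with small majorities [8]. The new ingredient is an efficient procedure that derives, from a fresh random sample, a point fixed in advance.

## 2 Preliminaries

An *algebra* is a finite set $A$, with $|A|\ge2$, and finitely many operations on it. All operations are assumed *idempotent*: $f(a,\dots,a)=a$. A *term* is a composition of operations and projections. The algebra is fixed, all implicit constants may depend on it, and $n\ge2$. Circuits are Boolean and read a fixed binary encoding of $A$.

Operations act coordinatewise on $A^n$. A *subalgebra* is a subset closed under them, and $\langle X\rangle$ is the least subalgebra containing $X$. By idempotence, singletons and fibres of homomorphisms are subalgebras. A *box* is a product $Q=Q_1\times\dots\times Q_n$ of nonempty subalgebras of $A$.

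The *cost* of a subalgebra $R$ is the least $m$ such that the complement of $R$ is a union of $m$ subalgebras. A clause $x_{i_1}\ne a_1\vee\dots\vee x_{i_k}\ne a_k$ is falsified exactly on a box, so the cost is at most the number of such clauses needed to define $R$.

In [2], a point $y$ of a lattice *violates* a pair $x\le x'$ if $x\le y$ and $x'\not\le y$. A *subbasis* of $R$ is a set of pairs whose violators are exactly the points outside $R$.

**Proposition 1.** *Let $R$ be a meet-closed subset, containing the top, of a finite lattice of height $h$. If $R$ has cost $m$ with respect to meet, and its smallest subbasis has $c$ pairs, then $m\le c\le hm$.*

*Proof.* The violators of a pair are closed under meet, so $m\le c$. Conversely, let $D\neq\emptyset$ be meet-closed and disjoint from $R$. Write $\bar x$ for the least element of $R$ above $x$. Let $x_1$ be the least element of $D$, and let $x_{j+1}$ be the least element of $D$ above $\bar x_j$, as long as there is one. Since $x_j<\bar x_j\le x_{j+1}$, this gives at most $h$ pairs $(x_j,\bar x_j)$. No point of $R$ violates them. Each $y\in D$ violates the last pair with $x_j\le y$. □

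An algebra is *Taylor* if it has a term $t$ that satisfies, for each argument position $j$, an identity $t(u_1,\dots,u_k)=t(v_1,\dots,v_k)$ in two variables with $u_j\ne v_j$. Any commutative binary operation qualifies, as do majority and $x-y+z$. The property passes to subalgebras and quotients. One example is rock–paper–scissors, where $x\cdot y$ is the winner among $x$ and $y$. It has no semilattice term and does not have few subpowers.

A nonempty subalgebra $U$ of $B$ *absorbs* $B$ if some term $t$ of arity $k\ge2$ has $t(b_1,\dots,b_k)\in U$ whenever all $b_l$ lie in $B$ and at most one lies outside $U$. A subalgebra of $S^n$ is *subdirect* if it projects onto $S$ in every coordinate. It is *irredundant* if no projection on two distinct coordinates is the graph of a bijection.

We use three published results about finite idempotent algebras.

**Fact 1** ([22, 11]). *If $A$ is not Taylor, there are a subalgebra $B$ and a surjection $\varphi:B\to\{0,1\}$ such that each operation $f$ has a position $j$ with $\varphi(f(b_1,\dots,b_k))=\varphi(b_j)$ throughout $B$.*

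**Fact 2** ([4, Theorems 3.4 and 4.7, Proposition 4.8], building on [19]). *Let $S$ be Taylor, and suppose that some power of $S$ has a proper, subdirect, irredundant subalgebra. Then either $S^2$ has one, or $S$ carries an abelian group structure for which $x-y+z$ is a term.*

**Fact 3** (Absorption Theorem [5]). *Let $S$ be Taylor. If some proper subdirect subalgebra of $S^2$ is connected as a bipartite graph, then $S$ has a proper absorbing subalgebra.*

## 3 Shrinking a Box

In Sections 3 to 5, $A$ is Taylor. Given examples in a box, we want to generate from them a point in a smaller box. The smaller box must depend only on a coarse summary of the examples, so that independent samples can reach the same one.

### 3.1 Useful Facts

Fix a subalgebra $B$ of $A$ with $|B|\ge2$.

**Lemma 1.** *One of the following cases holds.*

- Absorbing: *$B$ has a proper absorbing subalgebra.*
- Affine: *there is a surjective homomorphism $\varphi:B\to S$, with $|S|\ge2$, such that $x-y+z$ is a term of $S$ for some abelian group structure.*
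- Free: *there is a surjective homomorphism $\varphi:B\to S$, with $|S|\ge2$, such that no power of $S$ has a proper, subdirect, irredundant subalgebra.*

*Proof.* Suppose that the first case fails. Let $S$ be the quotient of $B$ by a maximal proper congruence. Then $S$ has no proper absorbing subalgebra, because its preimage would absorb $B$.

Let $E$ be a subdirect irredundant subalgebra of $S^2$. On each side of the bipartite graph $E$, lying in the same component is a congruence of $S$, so it is either equality or the full relation. It is not equality on both sides, as $E$ is not the graph of a bijection. Hence $E$ is connected, and Fact 3 gives $E=S^2$. Fact 2 completes the proof. □

Call a family $\mathcal U$ of nonempty proper subalgebras of $B$ *steerable* if there is a term $t$, of arity $k\ge2$, with the following property. Every $U\in\mathcal U$ has associated members $U^1,\dots,U^k\in\mathcal U$ such that, for $b_1,\dots,b_k\in B$,

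$$b_l\in U^l\text{ for all but at most one }l\quad\Longrightarrow\quad t(b_1,\dots,b_k)\in U .$$

The second half of the next lemma is a form of the pointing terms of [6].

**Lemma 2.** *In the absorbing case, the family of all proper absorbing subalgebras is steerable, with $U^l=U$. In the free case, the family of fibres of $\varphi$ is steerable, with $k\ge3$.*

*Proof.* Suppose that $t$ and $t'$ witness two absorptions. Substitute a copy of $t'$, on fresh variables, into each argument of $t$. The resulting term witnesses both. Repeating this proves the first claim.

For the second, let $k=3|S|+3$. For $a\in S$, let $w^a\in S^k$ list every element of $S$ three times, in a fixed order, and end with $a,a,a$. Let $J$ be the set of words within Hamming distance one of some $w^a$. Each word of $J$ determines its $a$. Consider

$$E=\{(t(u))_{u\in J}\mid t\text{ is a }k\text{-ary term}\},$$

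which is a subalgebra of $S^J$. It is subdirect, because every $u\in J$ contains every element of $S$.

Suppose that the projection of $E$ on coordinates $u,v$ is the graph of a bijection $\sigma$. Taking $t$ to be a projection gives $v_l=\sigma(u_l)$ for all $l$. For each $b\in S$, one of the three initial positions holding $b$ is unchanged in both $u$ and $v$. So $\sigma$ is the identity and $u=v$. Thus $E$ is irredundant, and $E=S^J$.

Consequently, a single term $t$ sends, for every $a$, all words within distance one of $w^a$ to $a$. For $U=\varphi^{-1}(a)$, take $U^l=\varphi^{-1}(w^a_l)$. □

Now fix a box $Q$, and let $I=\{i\mid Q_i=B\}$. Given a steerable family $\mathcal U$, a *demand* is a tuple $(U_i)_{i\in J}$ of its members, with $J\subseteq I$. A point $x$ *meets* the demand if $x_i\in U_i$ for all $i\in J$. The following is a balanced version of the Baker–Pixley recursion [3].

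**Lemma 3.** *Let $\emptyset\ne X\subseteq Q$. Let $\mathcal D$ be a set of demands closed under restriction and under each map $(U_i)_{i\in J}\mapsto(U_i^l)_{i\in J}$. Suppose that every demand in $\mathcal D$ on fewer than $k$ coordinates is met in $\langle X\rangle$. Then every demand in $\mathcal D$ is met by a point of $\langle X\rangle$, computable in time polynomial in $n$ and $|X|$.*

*Proof.* If $|J|<k$, keep one point of $X$ for each pattern on $J$. Apply the operations, keeping a new point only if its pattern is new. After a constant number of applications, every pattern of $\langle X\rangle$ on $J$ is represented.

Otherwise, partition $J$ into sets $J_1,\dots,J_k$, each of size at least $|J|/(2k)$. Recursively find $x^l\in\langle X\rangle$ meeting $(U_i^l)_{i\in J\setminus J_l}$. Each coordinate is omitted only once, so $t(x^1,\dots,x^k)$ meets the demand. The recursion has branching $k$ and depth $O(\log n)$, so it makes $n^{O(1)}$ calls. □

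### 3.2 The Closure Operator

The summary of a set of examples will be its closure under a suitable operator.

**Lemma 4.** *There is a bound $h=n^{O(1)}$ such that, for every $Q$ and $B$ as above, some closure operator $X\mapsto X^\star$ on the subsets of $Q$ has the following properties.*

1. *$\emptyset^\star=\emptyset$, every chain of $\star$-closed sets has at most $h$ strict inclusions, and $y\in X^\star$ is decidable in polynomial time.*
2. *From a nonempty $X_0\subseteq Q$ one can compute, in polynomial time, a box $Q'$ with $Q'_i\subsetneq B$ for $i\in I$ and $Q'_i=Q_i$ otherwise. Given any $X$ with $X^\star=X_0^\star$, one can then compute a point of $\langle X\rangle\cap Q'$ in polynomial time.*

*Proof.* Set $\emptyset^\star=\emptyset$, and fix $x^0\in X_0$. In the affine and free cases, write $\pi(x)=(\varphi(x_i))_{i\in I}$.

*Affine case.* Let $X^\star$ consist of the $y\in Q$ such that $\pi(y)$ lies in the least coset of a subgroup of $S^I$ containing $\pi(X)$. A strict inclusion between nonempty closed sets at least doubles the coset, so chains have length $O(n)$. For $X=\{x^1,\dots,x^q\}$, testing $y\in X^\star$ means solving

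$$\pi(y)=\pi(x^1)+\sum_l c_l\,\bigl(\pi(x^l)-\pi(x^1)\bigr).$$

This is a system of linear congruences, solvable in polynomial time [21], and we may take $0\le c_l<|S|$.

For $i\in I$, let $Q'_i$ be the fibre containing $x^0_i$. Given $X$, solve the system for $y=x^0$. Let $p$ be a term acting as $x-y+z$ on $S$. Start from $w=x^1$ and, for each $l$, apply $w\leftarrow p(w,x^1,x^l)$ exactly $c_l$ times. The result lies in $\langle X\rangle\cap Q'$.

*The other two cases.* Take $\mathcal U$, $t$, and $k$ from Lemma 2. Let $X^\star$ consist of the $y\in Q$ that agree, on each set of fewer than $k$ coordinates of $I$, with some point of $X$. There are at most $(n|A|)^k$ such patterns, which gives property 1.

If $X^\star=X_0^\star$, then $X$ and $X_0$ show the same patterns. Hence $\langle X\rangle$ and $\langle X_0\rangle$ have the same projections on fewer than $k$ coordinates of $I$. Whenever the projection of $\langle X_0\rangle$ on $i\in I$ is not $B$, let $Q'_i$ be that projection. Let $I'$ consist of the remaining coordinates of $I$.

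*Absorbing case.* Let $\mathcal D$ consist of the demands within $I'$ whose restrictions to fewer than $k$ coordinates are all met in $\langle X_0\rangle$. Membership in $\mathcal D$ is decidable in polynomial time. By Lemma 3, its members are exactly the demands within $I'$ met in $\langle X_0\rangle$, and each can be met efficiently in $\langle X\rangle$.

We claim that any demand in $\mathcal D$ extends, within $\mathcal D$, to any further coordinate $i\in I'$. Let $E$ be the nonempty subalgebra of points of $\langle X_0\rangle$ that meet it. Applied to points of $\langle X_0\rangle$, at most one of them outside $E$, the term $t$ returns a point of $E$. So the projection of $E$ on $i$ absorbs $B$. If this projection is proper, it serves as $U_i$. Otherwise every member of $\mathcal U$ serves.

Starting from the empty demand and trying all members of $\mathcal U$ at each step, we find a demand in $\mathcal D$ on all of $I'$. It supplies the remaining factors of $Q'$.

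*Free case.* For $i\in I'$, let $Q'_i$ be the fibre containing $x^0_i$. Call $i,j\in I'$ equivalent if the projection of $\pi(\langle X_0\rangle)$ on $(i,j)$ is the graph of a bijection. Let $J$ contain one coordinate from each class.

Since $k\ge3$, the set $\pi(\langle X\rangle)$ has the same binary projections. Its projection on $J$ is therefore subdirect and irredundant, so it equals $S^J$. Lemma 3 applies to the set of all demands within $J$, and gives a point of $\langle X\rangle$ meeting $(Q'_i)_{i\in J}$. The bijections force this point into $Q'_i$ for every other $i\in I'$. □

## 4 The Separation Algorithm

Let $B_1,\dots,B_s$ be the subalgebras of $A$ with at least two elements, in order of nonincreasing size. Set

$$W=8sh,\qquad N=8sWh,\qquad d=N^s,\qquad \gamma=\frac1{16d}.$$

As $s$ is constant, $d$ is polynomial in $n$.

The first procedure samples from a distribution $\mu$ on $A^n$. It maintains a box $Q$ and a partial function $F$ from tuples of examples to $Q$. A *batch* is the set of defined values obtained from $N$ evaluations of $F$, all on independent examples from $\mu$.

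```
Procedure RECOGNIZER(μ):
  Q = A^n;  F = the identity on A^n
  for r = 1, ..., s:
    let ⋆ be the operator of Lemma 4 for Q and B_r
    choose j uniformly in {1, ..., W}
    K = Q
    repeat j times:
      X0 = (a fresh batch) ∩ K;  K = X0⋆
    if X0 is empty: abort
    compute Q' from X0 by Lemma 4
    define F', on N blocks of arguments for F, by:
      X = (the defined values of F on the blocks) ∩ K
      if X⋆ = K: return the point of <X> ∩ Q' from Lemma 4
      else: undefined
    Q = Q';  F = F'
  return F
```

For instance, take $A=\{0,1\}$ with the meet. There is one round, and $X^\star$ is the least subcube containing $X$. The function $F$ checks that the examples falling in a fixed subcube span it, and returns its bottom point.

The second procedure receives sets $X,Y\subseteq A^n$ with $\langle X\rangle\cap\langle Y\rangle=\emptyset$. It keeps a weight on each of their points. A circuit is *correct* on a point of $X$ if it accepts it, and on a point of $Y$ if it rejects it. It is *good* if it is correct on at least a fraction $1/2+\gamma$ of the total weight.

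```
Algorithm SEPARATE(X, Y):
  give every point of X ∪ Y weight 1
  repeat L = 2n|A|/γ² times:
    if a constant circuit is good: let g be that circuit
    else:
      let μ, ν be the normalized weights on X, Y
      repeat until g is good:
        F = RECOGNIZER(μ)       /* on abort, try again */
        choose i uniformly in {1, ..., d}
        draw y_1, ..., y_(i-1) from μ and y_(i+1), ..., y_d from ν
        let g accept y iff F(y_1, ..., y_(i-1), y, y_(i+1), ..., y_d)
          is defined
    multiply by 1-γ the weight of each point where g is correct
  return the majority of the L circuits g
```

## 5 The Correctness Proof

### 5.1 Invariant

The point of the first procedure is that $F$ has only one possible value, and yet it is often defined.

**Lemma 5.** *RECOGNIZER runs in polynomial time. If it does not abort, it returns a $d$-ary partial function $F$, given by a circuit of size $n^{O(1)}$, and there is a point $z$ such that*

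$$F(y_1,\dots,y_d)\text{ is defined}\quad\Longrightarrow\quad z\in\langle y_1,\dots,y_d\rangle .$$

*With probability at least $1/2$, it does not abort and $F$ is defined on a set of $\mu^d$-measure at least $1/2$.*

*Proof.* By induction, every defined value of $F$ lies in $Q$ and in the subalgebra generated by its arguments. After round $r$, no factor of $Q$ is among $B_1,\dots,B_r$, because the new factors are smaller than all of these. So the final box is a single point $z$.

The test $X^\star=K$ amounts to checking $X_0\subseteq X^\star$, where $|X_0|\le N$. Each round therefore multiplies the circuit size by $N$ and adds a polynomial. This gives the bounds on size and time.

Now suppose that a round starts with $F$ defined with probability at least $1/2$. We show that, except with probability $1/(2s)$, the round does not abort and preserves this property. Imagine the inner loop continuing forever. It produces closed sets $Q=K_0\supseteq K_1\supseteq\cdots$, independently of $j$.

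For a closed set $K$, let $\rho(K)$ be the probability that one more iteration changes it. The chain has at most $h$ strict inclusions, so

$$\sum_{l=1}^{W}\mathbb E[\rho(K_l)]\le h .$$

By Markov's inequality, $\rho(K_j)>1/2$ with probability at most $2h/W=1/(4s)$. If the round does not abort, $F'$ is defined with probability exactly $1-\rho(K_j)$.

It remains to bound the probability of aborting. Let $\lambda(Z)$ be the probability that an evaluation of $F$ is defined and lies in $Z$. Fix a closed set $K$ and a sequence of independent evaluations. Let $e_l$ be the probability that evaluation $l+1$ lies in $K$ but outside the closure of the earlier values that lie in $K$.

Each such event enlarges that closure, so $\sum_l e_l\le h$. The $e_l$ are nonincreasing, and hence $e_N\le h/N$. Moreover, $e_N$ is the expected $\lambda$-mass lost by an iteration starting from $K$. Therefore

$$\mathbb E[\lambda(Q\setminus K_W)]\le Wh/N=1/(8s).$$

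An abort implies $K_W=\emptyset$, and so $\lambda(Q\setminus K_W)\ge1/2$. This has probability at most $1/(4s)$. Summing both failure probabilities over the $s$ rounds proves the lemma. □

### 5.2 Termination

**Lemma 6.** *Each trial in the inner loop of SEPARATE produces a good circuit with probability at least $1/(8d)$.*

*Proof.* Condition on the favourable event of Lemma 5. Then $F$ is defined on some tuple from $X$, so $z\in\langle X\rangle$. Hence $z\notin\langle Y\rangle$, and $F$ is undefined on every tuple from $Y$.

Let $a_i$ be the probability that $F$ is defined when its first $i$ arguments are drawn from $\mu$ and the others from $\nu$. We have $a_0=0$ and $a_d\ge1/2$. Write $\mu(g)$ and $\nu(g)$ for the acceptance probabilities of $g$, and let $\Delta=\mu(g)-\nu(g)$. Then

$$\mathbb E[\Delta]=\frac1d\sum_{i=1}^d(a_i-a_{i-1})\ge\frac1{2d}.$$

Since $\Delta\le1$, we have $\Delta\ge1/(4d)$ with probability at least $1/(4d)$.

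Neither constant circuit is good, so $X$ carries a fraction $1/2+\eta$ of the weight, with $|\eta|<\gamma$. When $\Delta\ge1/(4d)$, the fraction on which $g$ is correct is

$$\frac12+\frac\Delta2+\eta\,\bigl(\mu(g)+\nu(g)-1\bigr)\ \ge\ \frac12+\frac1{8d}-\gamma\ =\ \frac12+\gamma .\qquad\square$$

### 5.3 Final Analysis

The remaining calculation is the usual one for boosting [15]. Each outer iteration multiplies the total weight by at most $1-\gamma(1/2+\gamma)$. The final total is thus at most

$$|A|^n\exp(-L\gamma/2-L\gamma^2).$$

A point on which at most half of the circuits are correct has final weight at least

$$(1-\gamma)^{L/2}\ge\exp(-L\gamma/2-L\gamma^2/2).$$

Such a point would give $e^{n|A|}=e^{L\gamma^2/2}\le|A|^n$, which is false. So the majority is correct on all of $X\cup Y$. By Lemmas 5 and 6, we obtain:

**Theorem 1.** *Let $A$ be a finite idempotent Taylor algebra, and let $X,Y\subseteq A^n$ generate disjoint subalgebras. In expected time polynomial in $n$ and $|X|+|Y|$, SEPARATE returns a circuit that accepts $X$ and rejects $Y$. The circuit has size $n^{O(1)}$, regardless of $|X|$ and $|Y|$.*

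In particular, $X$ and $Y$ may themselves be any two disjoint subalgebras.

**Corollary 1.** *Let $A$ be Taylor, and let $R,D_1,\dots,D_m$ be subalgebras of $A^n$, with every $D_j$ disjoint from $R$. Suppose that examples come from an arbitrary distribution on their union, and that each negative example carries the index of some $D_j$ containing it. Then $R$ is PAC learnable by circuits in expected time polynomial in $n$, $m$, $1/\varepsilon$, and $\log(1/\delta)$. For $m=1$, ordinary labeled examples suffice.*

*Proof.* For each $j$, separate the positive examples from those with index $j$. The conjunction of the $m$ circuits is consistent with the sample and has size $m\cdot n^{O(1)}$. Apply Occam's razor [7]. □

The theorem also gives an analogue of Radon's theorem on convex sets.

**Corollary 2.** *If $A$ is Taylor, there is a constant $c$ such that every set of more than $n^c$ points of $A^n$ splits into two parts that generate intersecting subalgebras.*

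*Proof.* If a set $Z$ has no such split, each of its $2^{|Z|}$ subsets is cut out of $Z$ by a circuit of size $n^{O(1)}$. There are only $2^{n^{O(1)}}$ such circuits. □

## 6 Certificates and the Learning Algorithm

We return to exact learning. A membership query asks whether a point lies in the target. An equivalence query presents a hypothesis and receives either "yes" or a point where it is wrong. No indices are supplied.

For $m\ge1$, let $\mathcal C_{n,m}$ be the class of subalgebras of $A^n$ of cost at most $m$. A *certificate* for a set $G\subseteq A^n$ is a set of points on which no member of $\mathcal C_{n,m}$ is consistent with $G$.

The next lemma combines Theorem 1 with the sampling argument of [8].

**Lemma 7.** *Let $A$ be Taylor. Then $\log|\mathcal C_{n,m}|\le m\cdot n^{O(1)}$. Moreover, there is a bound $p(m,n)=m\cdot n^{O(1)}$ with the following property. For every nonempty $V\subseteq\mathcal C_{n,m}$, some set $H$ with a circuit of size at most $p(m,n)$ agrees, at each point, with at least a third of the members of $V$.*

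*Proof.* Let the complement of $R$ be $D_1\cup\dots\cup D_m$. By Theorem 1, a circuit of size $n^{O(1)}$ accepts $R$ and rejects $D_j$. The conjunction of these $m$ circuits accepts exactly $R$. Counting such conjunctions gives the first claim.

Let $H$ be the majority of $\ell$ independent uniform members of $V$, where $\ell$ is the least odd integer above $18n\ln|A|$. By Hoeffding's inequality, $H$ fails the requirement at a given point with probability at most $e^{-\ell/18}<|A|^{-n}$. Some choice therefore works at all points. □

The learner starts with $V=\mathcal C_{n,m}$ and repeatedly forms $H$.

- If $H$ is a subalgebra, it asks an equivalence query on $H$.
- Otherwise there are an operation $f$ and points $x_1,\dots,x_k\in H$ with $f(x_1,\dots,x_k)\notin H$. It asks membership queries on these $k+1$ points. The target is closed, so it differs from $H$ on one of them.

Unless it hears "yes", the learner now has a point where $H$ is wrong. It removes from $V$ every member that agrees with $H$ there.

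**Theorem 2.** *Let $A$ be a finite idempotent algebra.*

1. *If $A$ is Taylor, then $\mathcal C_{n,m}$ is exactly learnable with $m\cdot n^{O(1)}$ membership and equivalence queries. Every hypothesis is a subalgebra given by a circuit of size at most $p(m,n)$. Every subset of $A^n$ that is not such a subalgebra has a certificate of size $m\cdot n^{O(1)}$.*
2. *If $A$ is not Taylor and $m\ge n|A|+1$, then learning $\mathcal C_{n,m}$ takes at least $2^n$ queries in the worst case, with arbitrary hypotheses and unlimited computation. The conclusions of Theorem 1 and of Corollaries 1 and 2 also fail.*

*Proof.* (1) Each unsuccessful round asks $O(1)$ queries, removes at least a third of $V$, and keeps the target. Lemma 7 bounds the number of rounds by $m\cdot n^{O(1)}$.

If $G$ is not a subalgebra, the $O(1)$ points witnessing this form a certificate. If $G$ is a subalgebra with no circuit of size at most $p(m,n)$, run the learner with answers taken from $G$. It never hears "yes", so $V$ becomes empty within $m\cdot n^{O(1)}$ rounds. The points used for the removals form a certificate.

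(2) Take $B$ and $\varphi$ from Fact 1. For $g:\{0,1\}^n\to\{0,1\}$, let

$$R_g=\{x\in B^n\mid g(\varphi(x_1),\dots,\varphi(x_n))=1\}.$$

On $B^n$, the result of an operation has the same $\varphi$-image as one of its arguments. So $R_g$ is a subalgebra. Its complement is the union of $R_{1-g}$ and the boxes $\{x\mid x_i=a\}$ with $a\notin B$. Its cost is therefore at most $n|A|+1$.

An adversary fixes $g$ as the queries arrive. A membership query makes it fix at most one value. Given a hypothesis, it picks an unfixed $u$ and a point $x\in B^n$ with image $u$. It sets $g(u)$ so that the hypothesis is wrong on $x$, and returns $x$. It can answer in this way for $2^n$ queries.

Finally, choose one point of $B^n$ for each image $u$. Every split of these $2^n$ points has its parts inside $R_g$ and $R_{1-g}$ for some $g$. This refutes the conclusion of Corollary 2, and hence that of Theorem 1. For random $g$, the labels of these points are independent fair bits. Under the uniform distribution on them, learning to separate $R_g$ from $R_{1-g}$ therefore takes $\Omega(2^n)$ examples. □

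If $m$ is unknown, the learner can double its guess whenever $V$ becomes empty, which changes the bounds by a constant factor.

Every target in part 1 has a circuit of size $m\cdot n^{O(1)}$. The algorithm of [8] therefore learns it, with circuits as hypotheses, in expected polynomial time given an NP oracle. For the meet, [1] and [2] need no oracle. Whether membership queries can replace the oracle for every Taylor algebra remains open.

## References

[1] Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses. Machine Learning 9, 147–164 (1992)

[2] Arias, M., Balcázar, J.L.: Query learning and certificates in lattices. In: ALT 2008, LNAI 5254, pp. 303–315 (2008)

[3] Baker, K.A., Pixley, A.F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. 143, 165–174 (1975)

[4] Barto, L., Brady, Z., Bulatov, A., Kozik, M., Zhuk, D.: Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. In: LICS (2021). Numbering as in arXiv:2104.11808, April 2021 version

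[5] Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Logical Methods in Computer Science 8(1) (2012)

[6] Barto, L., Kozik, M., Stanovský, D.: Mal'tsev conditions, lack of absorption, and solvability. Algebra Universalis 74, 185–206 (2015)

[7] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters 24, 377–380 (1987)

[8] Bshouty, N.H., Cleve, R., Gavaldà, R., Kannan, S., Tamon, C.: Oracles and queries that are sufficient for exact learning. J. Comput. Syst. Sci. 52, 421–433 (1996)

[9] Bulatov, A.: A dichotomy theorem for nonuniform CSPs. In: FOCS, pp. 319–330 (2017)

[10] Bulatov, A., Chen, H., Dalmau, V.: Learning intersection-closed classes with signatures. Theor. Comput. Sci. 382, 209–220 (2007)

[11] Bulatov, A., Jeavons, P.: Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden (2001)

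[12] ten Cate, B.: Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961 (2026)

[13] Chen, H., Valeriote, M.: Learnability of solutions to conjunctive queries. J. Machine Learning Research 20 (2019)

[14] Dalmau, V., Jeavons, P.: Learnability of quantified formulas. Theor. Comput. Sci. 306, 485–511 (2003)

[15] Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. 55, 119–139 (1997)

[16] Goldwasser, S., Micali, S.: Probabilistic encryption. J. Comput. Syst. Sci. 28, 270–299 (1984)

[17] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? Journal of the ACM 43, 840–862 (1996)

[18] Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. Machine Learning 5, 165–196 (1990)

[19] Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics 76, AMS (1988)

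[20] Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM J. Comput. 39, 3023–3037 (2010)

[21] Kannan, R., Bachem, A.: Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. 8, 499–507 (1979)

[22] Taylor, W.: Varieties obeying homotopy laws. Canadian J. Math. 29, 498–527 (1977)

[23] Zhuk, D.: A proof of the CSP dichotomy conjecture. Journal of the ACM 67(5), Article 30 (2020)
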